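# Volatility estimation via crossing times for absorbed diffusions: an exact criterion for the classical LAMN expansion, and rates beyond $\sqrt n$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a driftless scalar diffusion that is absorbed at $0$ and sampled at $n$ equidistant times over a fixed horizon. Its diffusion coefficient $\sigma$ is smooth and positive on $(0,\infty)$, and at the origin we assume only attainability. An explicit functional of $\sigma$ determines the optimal rate for the volatility scale on the event of absorption, up to a constant factor in the sampling frequency. The same functional gives a necessary and sufficient condition for the classical $\sqrt n$ local asymptotic mixed normality (LAMN) expansion in the scale parameter. The condition holds if Feller's integral stays finite with an extra logarithm, but it can fail. For $\sigma(x)=x|\log x|^{\gamma}$ near $0$, with $1/2<\gamma<1$, the optimal rate on the event of absorption is $n^{1/(4\gamma-2)}$, and the last two positive observations attain it. Under a power-type boundary condition we identify the new limit experiment. We also prove the classical expansion for the scale and elasticity of the absorbed CEV model at a fixed noise level.

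## 1 Introduction

### 1.1 Absorbed CEV-type diffusions

All processes live on a filtered probability space that carries a standard Brownian motion $W$, with the usual conditions in force.

**Definition 1.1 (Absorbed local volatility model).** Let $\sigma:(0,\infty)\to(0,\infty)$ be smooth. The process $X$ solves
$$dX_t=\sigma(X_t)\,dW_t,\qquad X_0=x_0>0,$$
and is stopped on reaching $0$. Write $\tau_y$ for its hitting time of $y$ and $P_t$ for its transition kernel, and put
$$m(x)=\frac{2}{\sigma^2(x)},\qquad u(x)=\int_0^x y\,m(y)\,dy,\qquad \rho(x)=x^2m(x).$$

By Feller's test, $0$ is attainable exactly when $u$ is finite. Then $\tau_0<\infty$ almost surely, and $\mathbb P(\tau_0\le T)>0$ for every $T>0$. We use two standard identities throughout [7]:
$$\mathbb P_x(\tau_y<\infty)=\frac xy\quad(y>x),\qquad \mathbb E_x\int_0^{\tau_0}f(X_t)\,dt=\int_0^\infty(x\wedge y)f(y)m(y)\,dy.\tag{1.1}$$

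**Definition 1.2 (Scale model).** The scale model is $dX_t=\sqrt\theta\,\sigma(X_t)\,dW_t$, absorbed at $0$, with $\sigma$ known and $\theta>0$ unknown.

**Definition 1.3 (CEV model).** The constant elasticity of variance model is $dX_t=\mu X_t\,dt+\nu X_t^{\vartheta}\,dW_t$, absorbed at $0$, with $\mu\in\mathbb R$, $\nu>0$ and $0<\vartheta<1$.

In the scale model, Itô's formula gives, before absorption,
$$du(X_t)=-\theta\Big(1-\frac{X_t\rho'(X_t)}{\rho(X_t)}\Big)dt+\sqrt{2\theta\rho(X_t)}\,dW_t .\tag{1.2}$$
Thus the state mapping $u$ turns a volatility parameter into a drift parameter, and the noise may vanish by itself near the boundary. We ask when this produces information that realized variance does not contain, and how much.

### 1.2 Literature review

#### 1.2.1 Likelihood Theory and Boundaries

The LAMN property for volatility parameters on a fixed horizon is due to Dohnal [10], Genon-Catalot and Jacod [11] and Gobet [14]. Their diffusions are nondegenerate, the rate is $\sqrt n$, and the information is that of the Gaussian approximation to the increments. LAMN yields efficiency bounds through the theory of Jeganathan [16].

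The likelihood expansions of Aït-Sahalia [1] require unattainable boundaries. The recent local asymptotic normality results for CIR and CKLS drifts [18, 20] also concern processes that stay positive. Bibbona and Ditlevsen [3] study approximate likelihoods for diffusions killed at a threshold. We know of no earlier criterion for the classical expansion to survive absorption.

#### 1.2.2 Volatility Parameters as Drift Parameters

For small-noise diffusions, drift parameters are estimable at the inverse of the noise level; see, e.g., [13]. Ning and Shimizu [19] use a state mapping and a change of measure to recast the CEV elasticity as such a parameter, with the aim of handling an absorbing boundary. Their paper is the starting point of this one, and (1.2) follows their idea.

In their regime the path stays away from $0$ with probability tending to one, so absorption does not enter the limit. They also point out that their drift step is not claimed to improve on the rate of their realized-variance step. Here the noise level is fixed and the boundary is actually reached.

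### 1.3 Contributions and paper organization

Cut the state space into blocks in each of which the process spends expected total time $\delta$. Let $\mathcal I(\delta)$ be the sum, over the blocks below $x_0$, of $\delta^2$ divided by the variance of that time. For the driftless model we prove three results.

1. With sampling step $\Delta$, the optimal rate for the scale on the event of absorption lies between $\mathcal I(c_2\Delta)^{1/2}$ and $\mathcal I(c_1\Delta)^{1/2}$, for constants $c_1<c_2$ that do not depend on $\sigma$ (Theorem 3.1).
2. The classical LAMN expansion holds for all smooth families whose log-volatility has a bounded parameter derivative near $0$ if and only if $\delta\mathcal I(\delta)\to u(x_0)$ (Theorem 3.2).
3. If $\rho\sim\kappa u^\alpha$ at $0$ with $\alpha\ge2$, a different LAMN expansion holds for the scale, at rate $n^{(\alpha-1)/2}$. Its information depends on where the absorption time falls within its sampling interval (Theorem 3.4).

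The first two results need no regularity of $\sigma$ at the origin. Theorem 3.5 treats the CEV model, which has a linear drift and an unbounded score.

The main tool is a Hellinger inequality for transition laws with absolute constants (Theorem A.3). It builds on the classical description of crossing times [17, 23], a Fisher information bound of Bobkov, Chistyakov and Götze [6], and Glaeser's inequality [12]. The elementary bound in Lemma 2.1(i) has the form of a thermodynamic uncertainty relation [2]. A related bound on temporal Fisher information appears in [21].

Section 2 gives the assumptions and the estimators. Section 3 states and proves the main results, and Section 4 gives examples. Appendix A proves the Hellinger inequality, and Appendix B contains the remaining lemmas.

## 2 Assumptions and Estimator Construction

### 2.1 Assumptions

**(A1) High-frequency scheme.** *The process is observed at $t_i=i\Delta$, $0\le i\le n$, where $\Delta=T/n$, $T$ is fixed and $n\to\infty$. The law of the sample is $\mathbb P^n_\theta$.*

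**(A2) Attainable boundary.** *The function $\sigma$ is positive and $C^\infty$ on $(0,\infty)$, and $u(x_0)<\infty$.*

**(A3) Regular family.** *The model is $dX_t=\sigma_\theta(X_t)\,dW_t$, absorbed at $0$, with $\theta$ near $\theta_0\in\mathbb R^d$ and $\sigma_{\theta_0}=\sigma$. The coefficient is positive and $C^\infty$ in $(\theta,x)$ for $x>0$. The function $g_\theta=\partial_\theta\log\sigma_\theta^2$ is bounded on $(0,1]$, uniformly in $\theta$.*

**(A4) Power-type boundary.** *For some $\kappa>0$ and $\alpha>1$, we have $\rho(x)\sim\kappa\,u(x)^\alpha$ as $x\downarrow0$.*

Among the main results, only Theorem 3.4 uses (A4).

### 2.2 The information functional

A *$\delta$-block* is an interval $B=(u^{-1}(k\delta),u^{-1}((k+1)\delta)]$ with $k\ge0$ an integer. For any interval $B$ put
$$v(B)=\int_B\int_B(y\wedge z)^2m(y)m(z)\,dy\,dz=\int_B\int_B\frac{y\wedge z}{y\vee z}\,du(y)\,du(z).\tag{2.1}$$
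Start $X$ at or above the top of a $\delta$-block $B$. By (1.1) and the Markov property, the total time spent in $B$ has mean $\delta$ and second moment $2\int_B\int_By(y\wedge z)m(y)m(z)\,dy\,dz$. Its variance is therefore $v(B)$. Define
$$\mathcal I(\delta;x)=\sum_{\delta\text{-blocks }B\subset(0,x]}\frac{\delta^2}{v(B)},\qquad \mathcal I(\delta)=\mathcal I(\delta;x_0).$$
Replacing $\sigma$ by $\sqrt\theta\,\sigma$ replaces $\mathcal I(\delta)$ by $\mathcal I(\theta\delta)$.

**Lemma 2.1 (Elementary bounds).** *Assume (A2), fix $x>0$ and let $\delta\to0$.*

*(i) Every $\delta$-block $B=(a,c]$ satisfies $1\le\delta^2/v(B)\le1+\frac12\log(c/a)$. Consequently*
$$\delta\mathcal I(\delta;x)-u(x)=\delta\mathcal I(\delta)-u(x_0)+O(\delta).$$

*(ii) If $\delta'\ge2\delta$, then $\mathcal I(\delta';x)\le(\delta'/\delta)^2\,\mathcal I(\delta;x)$.*

*(iii) We have $\mathcal I(\delta;x)\le u(x)/\delta+2|\log u^{-1}(\delta/2)|+O(1)$. If $\sigma(y)/y$ is nonincreasing near $0$, then also $\mathcal I(\delta;x)\ge\frac12|\log u^{-1}(\delta)|-O(1)$.*

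The proof is in Appendix B.1.

### 2.3 A two-step estimator of the scale

Let $\theta\in\Theta=[\underline\theta,\overline\theta]\subset(0,\infty)$, and write $\chi_i=\mathbf 1\{x_0/2\le X_{t_{i-1}}\le2x_0\}$. The preliminary estimator is
$$\widetilde\theta_n=\frac{\sum_{i\le n}\chi_i(X_{t_i}-X_{t_{i-1}})^2}{\Delta\sum_{i\le n}\chi_i\,\sigma^2(X_{t_{i-1}})}.$$
After the usual localization, each selected squared increment differs from $\theta\Delta\sigma^2(X_{t_{i-1}})$ by a term whose conditional mean and variance are $O(\Delta^2)$. Hence $\widetilde\theta_n-\theta=O_{\mathbb P}(\sqrt\Delta)$, uniformly on $\Theta$.

For the second step put $D=16\overline\theta\Delta$. For a $D$-block $B=(a,c]$ define
$$F_B(x)=\int_B(x\wedge y)m(y)\,dy,\qquad i_B=\min\{i:u(X_{t_i})\le u(a)+3D/4\}.$$
For $\eta\le x_0$, consider the following martingale estimating function, in the sense of [4]:
$$\Psi(\theta')=\sum_{D\text{-blocks }B\subset(0,\eta]}\frac{D^2}{v(B)}\mathbf 1\{X_{t_{i_B}}\in B\}\Big[F_B(X_{t_{i_B+1}})-P_{\theta'\Delta}F_B(X_{t_{i_B}})\Big].$$
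Here $P_t$ is the kernel for $\theta=1$. Let $\check\theta_n(\eta)$ be the smallest minimizer of $|\Psi|$ on $\Theta$. It is defined from the infinite sequence $(X_{t_i})_{i\ge0}$, which is fully known on $\{X_T=0\}$.

On $\{X_T=0\}$, let $\widehat\theta_n$ be the point nearest to $\check\theta_n(x_0)$ in the interval with center $\widetilde\theta_n$ and radius $\Delta^{3/2}\mathcal I(D)$. Otherwise let $\widehat\theta_n=\widetilde\theta_n$.

### 2.4 An explicit estimator from the last observations

Let $N$ be the last index with $X_{t_N}>0$, and put $u_k=u(X_{t_{N-k}})$. Under (A4), for an integer $q\ge1$, define on $\{X_T=0,\ N\ge q\}$
$$\widehat\theta_n^{(q)}=\frac{\sum_{k=0}^{q-1}\omega_k(u_{k+1}-u_k)}{\Delta\sum_{k=0}^{q-1}\omega_k},\qquad \omega_k=\frac1{u_{k+1}^{\alpha+1}-u_k^{\alpha+1}}.$$
For $q=1$ this is simply $(u_1-u_0)/\Delta$.

## 3 Main Asymptotic Results

**Theorem 3.1 (Optimal rate).** *Assume (A1) and (A2).*

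*(a) Under (A3), if $|\theta_n-\theta_0|^2\,\mathcal I(\Delta/4000)\to0$, then $\|\mathbb P^n_{\theta_n}-\mathbb P^n_{\theta_0}\|_{\rm TV}\to0$.*

*(b) In the scale model,*
$$\lim_{R\to\infty}\limsup_{n\to\infty}\sup_{\theta\in\Theta}\mathbb P_\theta\Big(\mathcal I(16\overline\theta\Delta)^{1/2}|\widehat\theta_n-\theta|>R,\ X_T=0\Big)=0 .$$

By (a), no estimator of the scale has error $o_{\mathbb P}(\mathcal I(\theta\Delta/4000)^{-1/2})$ uniformly near $\theta$, even on the event $\{X_T=0\}$. The two bounds differ by a constant factor in the sampling step. By Lemma 2.1(ii), they have the same order whenever $\mathcal I(\delta/2)=O(\mathcal I(\delta))$.

With $g=g_{\theta_0}$, put
$$S_n=\frac{\sqrt\Delta}2\sum_{i\le n:\,X_{t_{i-1}}>0}g(X_{t_{i-1}})\Big\{\frac{(W_{t_i}-W_{t_{i-1}})^2}\Delta-1\Big\},\qquad \Gamma=\frac12\int_0^{T\wedge\tau_0}gg^\top(X_t)\,dt.$$
We say that the *classical expansion* holds if, under $\theta_0$ and for every $h$,
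$$\log\frac{d\mathbb P^n_{\theta_0+h\sqrt\Delta}}{d\mathbb P^n_{\theta_0}}=h^\top S_n-\frac12h^\top\Gamma h+o_{\mathbb P}(1),\qquad S_n\to\Gamma^{1/2}\mathcal N\ \text{ stably}.\tag{3.1}$$
Here and below, $\mathcal N$ is standard normal and independent of $X$, and stable convergence is relative to the $\sigma$-field of $X$.

**Theorem 3.2 (Boundary criterion).** *Under (A1) and (A2), the following are equivalent.*

*(i) $\delta\,\mathcal I(\delta)\to u(x_0)$ as $\delta\to0$.*

*(ii) The classical expansion holds for every family satisfying (A3).*

*(iii) The classical expansion holds in the scale model at $\theta_0=1$.*

By Lemma 2.1(i), condition (i) depends only on $\sigma$ near $0$. It is also unchanged when $\sigma$ is multiplied by a constant.

**Corollary 3.3 (An $x\log x$ test).** *Under (A2), condition (i) holds if $u(x)\log x\to0$ as $x\downarrow0$, and in particular if*
$$\int_0^1\frac{x|\log x|}{\sigma^2(x)}\,dx<\infty .$$
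*If $\sigma(x)/x$ is nonincreasing near $0$, then (i) is equivalent to $u(x)\log x\to0$.*

Under (A4), the relation $d\log x=du/\rho$ gives
$$|\log x|\sim\frac{u(x)^{1-\alpha}}{\kappa(\alpha-1)}.\tag{3.2}$$
So the classical expansion holds for $\alpha<2$. For the remaining cases, define for $\xi\in[0,1]$
$$\Lambda_k(\xi)=\frac{\alpha+1}{2\kappa\theta^{\alpha+1}}\cdot\frac1{(k+1+\xi)^{\alpha+1}-(k+\xi)^{\alpha+1}},\qquad\Lambda(\xi)=\sum_{k\ge0}\Lambda_k(\xi).$$

**Theorem 3.4 (LAMN at an informative boundary).** *Assume (A1), (A2) and (A4) with $\alpha\ge2$, and consider the scale model at $\theta>0$. There are random variables $S_n^*,\Gamma_n^*$ such that, for every $h$,*
$$\log\frac{d\mathbb P^n_{\theta+h\Delta^{(\alpha-1)/2}}}{d\mathbb P^n_\theta}=hS_n^*-\frac12h^2\Gamma_n^*+o_{\mathbb P}(1).$$
*Moreover $(S_n^*,\Gamma_n^*)\to(\sqrt{\Gamma^*}\,\mathcal N,\Gamma^*)$ stably, where*
$$\Gamma^*=\mathbf 1_{\{\tau_0\le T\}}\Lambda(U)+\mathbf 1_{\{\alpha=2\}}\frac{T\wedge\tau_0}{2\theta^2}$$
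*and $U$ is uniform on $(0,1)$ and independent of $(X,\mathcal N)$. For each fixed $q$, stably on $\{\tau_0\le T\}$,*
$$\Delta^{-(\alpha-1)/2}\big(\widehat\theta_n^{(q)}-\theta\big)\to\Big(\sum_{k<q}\Lambda_k(U)\Big)^{-1/2}\mathcal N .$$

For $\alpha>2$, the last $q+1$ positive observations thus carry a fraction $1-O(q^{1-\alpha})$ of the information in an absorbed sample.

**Theorem 3.5 (Absorbed CEV model).** *Assume (A1). In the model of Definition 1.3, with $\mu$ known and $\theta=(\nu,\vartheta)$, the classical expansion holds with $g(x)=(2/\nu,\,2\log x)^\top$.*

In particular, when $\nu$ is known, the information for the elasticity is $2\Delta^{-1}\int_0^{T\wedge\tau_0}\log^2X_t\,dt$ to first order. The absorbing step adds nothing to it.

### 3.1 Proofs of the main theorems

**Remark 3.6 (Structure of the proofs).** The log-likelihood ratio is $\sum_i\log\ell_i$, where $\ell_i$ is the likelihood ratio of the step from $X_{t_{i-1}}$ to $X_{t_i}$. We group the steps by their starting points. Steps from $0$ contribute nothing, interior steps are Gaussian (Lemma B.2), and steps near the boundary are controlled by Theorem A.3.

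Write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$ for finite measures $P,Q$. Let $H_n^2(x)$ be this quantity for the transition laws from $x$ under $\theta_n$ and $\theta_0$.

We fix $M>x_0$, work on $\{\sup_{t\le T}X_t<M\}$, and let $M\to\infty$ last. Changing the coefficients above $2M$ alters the transition laws from $x\le M$ by $O(e^{-c/\Delta})$ in total variation. We may therefore apply Theorem A.3 as if $u(\infty)=\infty$ and $g_\theta$ were bounded everywhere. The cells of that theorem shrink uniformly on compact sets. So, under (A3), for fixed $\eta\le M$ and $\theta_n\to\theta_0$,
$$\mathbb E\sum_{i\le n:\,t_{i-1}<\tau_M}H_n^2(X_{t_{i-1}})\mathbf 1\{X_{t_{i-1}}\le\eta\}\le C|\theta_n-\theta_0|^2\,\mathcal I(\Delta/4000;2\eta)+o(1),\tag{3.3}$$
where $C$ does not depend on $\eta$.

*Proof of Theorem 3.1.* (a) Take $\eta=M$ in (3.3). By Lemma 2.1(i), $\mathcal I(\delta;2M)=O(\mathcal I(\delta))$, so the right side tends to $0$. By Lemma B.1 the likelihood ratio tends to $1$ in probability, which gives convergence in total variation.

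(b) It suffices to consider subsequences along which $\Delta\mathcal I(D)$ is bounded or tends to infinity. In the first case, $\widehat\theta_n-\theta=O_{\mathbb P}(\sqrt\Delta)=O_{\mathbb P}(\mathcal I(D)^{-1/2})$. In the second case, the interval defining $\widehat\theta_n$ contains $\theta$ with probability tending to one. When it does and $X_T=0$, we have $|\widehat\theta_n-\theta|\le|\check\theta_n(x_0)-\theta|$, and Lemma B.3 applies. All bounds are uniform on $\Theta$. ∎

*Proof of Theorem 3.2.* **(i) implies (ii).** Take $\theta_n=\theta_0+h\sqrt\Delta$. By (i) and Lemma 2.1(i), the right side of (3.3) has limit superior at most $Cu(2\eta)$. By Lemma B.1, the steps starting in $(0,\eta]$ are negligible as $n\to\infty$ and then $\eta\to0$. Their contributions to $S_n$ and $\Gamma$ are negligible too, since $g$ is bounded and the time spent in $(0,\eta]$ tends to $0$. Lemma B.2 treats the other steps and gives (3.1).

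**(ii) implies (iii).** The scale model satisfies (A3).

**(iii) implies (i).** Suppose that (i) fails, and take $\Theta=[1/2,2]$, so that $D=32\Delta$. By Lemma 2.1(i), $\limsup_{\delta\to0}\delta\mathcal I(\delta;\eta)$ is bounded below by a positive constant independent of $\eta$. Every small $\delta$ lies in $[2D,3D]$ for some $n$. By Lemma 2.1(ii), there are therefore $c>0$, a subsequence and levels $\eta_n\to0$ with $\Delta\mathcal I(D;\eta_n)\ge c$.

Write $\check\theta_n=\check\theta_n(\eta_n)$. By Lemma B.3, there is $R$ such that, for large $n$ in the subsequence and all $\theta\in\Theta$,
$$\mathbb P_\theta\big(|\check\theta_n-\theta|>R\sqrt\Delta\ \big|\ \mathcal F_{\tau_{\eta_n}}\big)\le1/4 .\tag{3.4}$$
Put $h=3R$, $\theta_n=1+h\sqrt\Delta$, $p=\mathbb P_1(\tau_0\le T)>0$, and
$$A_n=\{X_T=0,\ |\check\theta_n-1|\le R\sqrt\Delta\}.$$
The time $\tau_0$ has a density (Appendix A.1). So (3.4) at $\theta_n$ gives $\limsup\mathbb P_{\theta_n}(A_n)\le p/4$.

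Now suppose that (3.1) holds. Since $\tau_0-\tau_{\eta_n}\to0$, stopping $S_n$ and $\Gamma$ at the last sampling time before $\tau_{\eta_n}$ changes them by $o_{\mathbb P}(1)$. The likelihood ratio thus equals $L_n+o_{\mathbb P}(1)$ for some positive $\mathcal F_{\tau_{\eta_n}}$-measurable $L_n$. For every $b>0$, (3.4) at $\theta=1$ gives
$$\mathbb P_{\theta_n}(A_n)\ge\mathbb E_1[(L_n\wedge b)\mathbf 1_{A_n}]-o(1)\ge\tfrac34\,\mathbb E_1\big[(L_n\wedge b)\mathbf 1\{\tau_{\eta_n}\le T\}\big]-o(1).$$
The stable limit of $L_n$ is $\exp(h\sqrt\Gamma\mathcal N-h^2\Gamma/2)$, which has mean one given $X$. Letting $n\to\infty$ and then $b\to\infty$ gives $\liminf\mathbb P_{\theta_n}(A_n)\ge3p/4$, a contradiction. ∎

*Proof of Corollary 3.3.* Sufficiency follows from the upper bound in Lemma 2.1(iii), together with $u(x)|\log x|\le\int_0^xy|\log y|m(y)\,dy$ for $x<1$. In the monotone case, (i) and the lower bound give $\limsup_{\delta\to0}\delta|\log u^{-1}(\delta)|\le2u(\eta)$ for every $\eta>0$. ∎

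*Proof of Theorem 3.4.* Replacing $\sigma$ by $\sqrt\theta\sigma$ changes $\kappa$ to $\kappa\theta^{\alpha-1}$ and $h$ to $h/\theta$, so we may take $\theta=1$. The alternative then has transition kernel $P_{\Delta'}$, where $\Delta'=\Delta+h\Delta^{(\alpha+1)/2}$. Fix $q$ and put $x_q=u^{-1}((q+1)\Delta)$.

**Step 1 (Position of the grid).** Let $U_n$ be the fractional part of $\tau_0/\Delta$. For fixed $\eta<x_0$, the variable $\tau_0-\tau_\eta$ has a density and is independent of $\mathcal F_{\tau_\eta}$. By the Riemann–Lebesgue lemma, the conditional law of $U_n$ given $\mathcal F_{\tau_\eta}$ tends to the uniform law.

Apply Lemma B.4(a) at the hitting time of $x_q$. It gives $u_k/\Delta=k+U_n+o_{\mathbb P}(1)$ for $k\le q$. With probability tending to one, the steps starting in $(0,x_q]$ are exactly those starting at $t_{N-q},\dots,t_N$. Outside an event of vanishing probability, all of them are observed if $\tau_0\le T$, and none otherwise.

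**Step 2 (The last steps).** By Lemma B.4(a), the step from $t_N$ has absorption probability tending to one under both kernels. It therefore contributes $o_{\mathbb P}(1)$. For the other steps put
$$Z_k=\Delta^{-(\alpha+1)/2}(u_{k+1}-u_k-\Delta),\qquad k<q .$$
The index of the first observation in $[0,x_q]$ is a stopping time. Starting there, apply Lemma B.4(b) successively $q$ times, with $t=\Delta$ and with $t=\Delta'$. Given the past, the law of the normalized increment is asymptotically normal in total variation, with variance $1/\Lambda_k(U_n)$. Its mean is $0$ under the first kernel and $h$ under the second. By (B.2), these steps contribute
$$\mathbf 1_{\{\tau_0\le T\}}\sum_{k<q}\Lambda_k(U_n)\big(hZ_k-h^2/2\big)+o_{\mathbb P}(1).\tag{3.5}$$
The variables $\Lambda_k(U_n)^{1/2}Z_k$ are asymptotically independent standard normals, independent of $U_n$ and $\mathcal F_{\tau_\eta}$.

**Step 3 (The other steps).** By (B.3), the cell endpoints in Appendix A satisfy $u(y_j)\sim j\Delta/1000$ for each fixed $j$. For steps starting above $x_q$, Theorem A.3 therefore involves only blocks above $u^{-1}(q\Delta)$. By Lemma 2.1(i) and (3.2), the expected sum of $H_n^2$ over the steps starting in $(x_q,\eta]$ before $\tau_M$ is at most
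$$C\Delta^{\alpha-1}\Big(\frac{u(2\eta)}\Delta+(q\Delta)^{1-\alpha}\Big)+o(1)=C\big(\Delta^{\alpha-2}u(2\eta)+q^{1-\alpha}\big)+o(1).$$
If $\alpha>2$, take $\eta=M$. By Lemma B.1, these steps are negligible as $n\to\infty$ and then $q\to\infty$. If $\alpha=2$, take $\eta$ small and use Lemma B.2 above $\eta$. This adds $hS_n-h^2\Gamma/2$ to (3.5).

**Step 4 (Conclusion).** As $\eta\to0$, both $S_n$ and any fixed functional of $X$ are approximated in probability by $\mathcal F_{\tau_\eta}$-measurable variables. Steps 1 and 2 therefore give joint stable convergence with the stated independence. Define $S_n^*$ and $\Gamma_n^*$ from (3.5) with $q=q_n\to\infty$ slowly enough, adding $S_n$ and $\Gamma$ if $\alpha=2$.

Finally, the normalized error of $\widehat\theta_n^{(q)}$ equals $\sum_k\omega_kZ_k/\sum_k\omega_k$, and the weights $\omega_k$ are asymptotically proportional to $\Lambda_k(U_n)$. ∎

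*Proof of Theorem 3.5.* Take $\theta_n=\theta_0+h\sqrt\Delta$. A step starting in $(0,y]$ stays in $(0,2y)$, or contains an upcrossing of $(y,2y)$, or ends in absorption. On $(0,M]$, the scale and speed densities are comparable to those for $\mu=0$. Hence, for small $y$,
$$\mathbb E\,\#\{i:t_i<\tau_M,\ 0<X_{t_i}\le y\}\le C\big(1+y^{2-2\vartheta}/\Delta\big).$$
Combine this with Lemma B.5 and sum over dyadic $y$. For small $\eta$, the left side of (3.3) is at most
$$C\eta^{2-2\vartheta}\log^2\eta+C\Delta|\log\Delta|^3 .$$
By the last assertion of Lemma B.5, with probability tending to one no observation lies in $(0,\Delta^b)$. The same sum therefore bounds the predictable variance of the part of $S_n$ coming from $(0,\eta]$. The corresponding part of $\Gamma$ is small because $\int_0^1y^{1-2\vartheta}\log^2y\,dy<\infty$. Lemmas B.1 and B.2 now give (3.1). ∎

## 4 Examples

Under (A4), the optimal rate for the scale on the event of absorption is $n^{\max(1,\alpha-1)/2}$. The lower bound follows from Theorem 3.1(a), Lemma 2.1(iii) and (3.2). It is attained by $\widetilde\theta_n$ or by $\widehat\theta_n^{(1)}$.

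The results also cover models $dZ=\theta b(Z)\,dt+\sqrt\theta\,a(Z)\,dW$, in which $\theta$ is the speed of the clock. The scale function $S$ does not depend on $\theta$. If it maps the state space onto $(0,\infty)$, with the attainable boundary sent to $0$, then $X=S(Z)$ is a scale model.

In the last two rows below, l'Hôpital's rule gives $|S'|/S\sim2|b|/a^2$ at the boundary. Hence $\rho\sim a^2/(2b^2)$, and $u$ is asymptotic to the integral of $1/|b|$ up to the boundary.

| Model | $\alpha$ | Classical expansion | Optimal rate otherwise |
|---|---|---|---|
| $\sigma(x)=x\,(\log(1/x))^\gamma$ near $0$, $\gamma>\frac12$ | $\frac{2\gamma}{2\gamma-1}$ | iff $\gamma>1$ | $n^{1/(4\gamma-2)}$ |
| CKLS type: $b=-1$, $a(z)=z^k$, $k>\frac12$, absorbed at $0$ | $2k$ | iff $k<1$ | $n^{k-1/2}$ |
| $b(z)=(1+z^2)^{p/2}$, $a=1$, $p>1$, stopped at explosion | $\frac{2p}{p-1}$ | never | $n^{(p+1)/(2p-2)}$ |

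The first row shows that every polynomial rate faster than $\sqrt n$ occurs for a pure volatility parameter of a driftless diffusion. At $\gamma=1$ the rate is still $\sqrt n$, but the classical formula misses the part $\Lambda(U)$ of the information.

## Appendix A  Crossing Times and a Hellinger Inequality

In this appendix $m$ is positive and continuous, $u$ is finite, and $u(\infty)=\infty$. The letter $C$ denotes absolute constants. Recall that $H^2$ is subadditive under sums and mixtures of measures, and does not increase under measurable maps.

### A.1 Crossing times

For $J=(a,c)$ with $0\le a<c<\infty$, put
$$G_J(y,z)=\frac{(y\wedge z-a)(c-y\vee z)}{c-a}.$$
This kernel defines a positive trace class operator on $L^2(J,m)$, with eigenvalues $e_1\ge e_2\ge\cdots$. Put
$$\mathfrak t(J)=\sum_le_l=\int_JG_J(y,y)m(y)\,dy,\qquad \mathfrak v(J)=\sum_le_l^2=\int_J\int_JG_J(y,z)^2m(y)m(z)\,dy\,dz,$$
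and $D_J(\zeta)=\prod_l(1+\zeta e_l)$.

Comparing the Fredholm and Volterra series shows that $y\mapsto(y-a)D_{(a,y)}(\zeta)$ solves $f''=\zeta mf$ with $f(a)=0$ and $f'(a)=1$. The resolvent density, with respect to $m$, of the process killed on leaving $J$ is therefore
$$G_\zeta(y,z)=G_J(y,z)\,\frac{D_{(a,y)}(\zeta)\,D_{(z,c)}(\zeta)}{D_J(\zeta)},\qquad y\le z .\tag{A.1}$$

A *crossing* of $J$ is a path segment that joins the two endpoints and lies in $J$ in between. Start the process at one endpoint and condition it to reach the other. By the last-exit decomposition, the first crossing is independent of the path before it and of the path after it. Its duration has Laplace transform $1/D_J(\zeta)$ [17, 23]. It is thus a sum of independent exponential variables, with mean $\mathfrak t(J)$ and variance $\mathfrak v(J)$. In particular, $\tau_0$ has a density.

The density of a crossing time is log-concave. Its maximum is therefore at most $\mathfrak v(J)^{-1/2}$ [5], and its total variation is at most $2\mathfrak v(J)^{-1/2}$. By [6, Proposition 4.1], a convolution of three densities with total variations $V_1,V_2,V_3$ has Fisher information at most $(V_1V_2+V_1V_3+V_2V_3)/2$. So if $f$ is the density of a sum of three independent crossing times, then
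$$\|(\sqrt f)'\|_{L^2(\mathbb R)}^2\le C\max_J\mathfrak v(J)^{-1},\tag{A.2}$$
where the maximum is over the three intervals. These facts also hold for Borel speed densities comparable to $m$.

Put $\delta=\Delta/1000$. Define *cells* $J_j=(y_j,y_{j+1})$ by $y_0=0$ and $\mathfrak t(J_j)=\delta$. They exist because $u(\infty)=\infty$, and $y_j\to\infty$ because $\mathfrak t(J)\le u(c)-u(a)$. For $x\in[y_j,y_{j+1})$, $x>0$, put
$$\Phi(x)=1+\sum_{l\ge0:\,|l-j|\le6}\frac{\delta^2}{\mathfrak v(J_l)}\,\mathbb P_x(J_l\text{ is crossed by time }2\Delta).$$

### A.2 The one-step bound

**Lemma A.1 (One-step bound).** *Let $\widetilde P_t$ be the transition kernel for a Borel speed density $\widetilde m$ with $|\widetilde m/m-1|\le\varepsilon\le1/4$. Then, for all $x>0$,*
$$H^2\big(\widetilde P_\Delta(x,\cdot),P_\Delta(x,\cdot)\big)\le C\varepsilon^2\,\Phi(x).$$

*Proof.* Let $x\in[y_j,y_{j+1})$ and $J=(a,c)=(y_{(j-6)\vee0},y_{j+7})$. Split each transition law into three parts, according to whether by time $\Delta$ the path has made its first exit from $J$ at $c$, at $a>0$, or neither. If $a=0$, the third part includes absorption before reaching $c$.

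**Step 1 (Resolvent estimate).** Put $\psi=(\widetilde m/m-1)/\varepsilon$ and $m_z=(1+z\psi)m$ for $|z|\le1/2$. Thus $m_0=m$ and $m_\varepsilon=\widetilde m$.

For a subinterval $J'\subset J$, the kernel $G_{J'}$ is a Brownian bridge covariance. Conditioning the bridge at the cell endpoints writes it as the direct sum of the kernels $G_{J'\cap J_l}$ plus a positive kernel of rank at most $12$. By the min–max principle, its eigenvalues on $L^2(m_z)$ satisfy
$$\sum_l\frac{e_l}{\delta+e_l}\le12+13\cdot\tfrac32\le32 .$$

Consider the contour $\zeta=\delta^{-1}(1+re^{\pm3\pi i/4})$, $r\ge0$. On it,
$$\frac{1+\zeta e_l}{1+e_l/\delta}=1+s_le^{\pm3\pi i/4},\qquad s_l=\frac{re_l}{\delta+e_l}.$$
The modulus of this number lies between $(1+\sqrt2s_l)^{-1}$ and $1+s_l$. Hence (A.1), for $m_z$, gives $|G^z_\zeta|\le e^{110r}G^z_{1/\delta}$. Since $\int G^z_{1/\delta}(x,y)m_z(y)\,dy\le\delta$ and $m\le2m_z$,
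$$\sup_{x\in J}\int_J|G_\zeta^z(x,y)|\,m(y)\,dy\le2\delta e^{110r}.\tag{A.3}$$

**Step 2 (The third part).** The killed transition density is
$$p_z(y)=\frac{m_z(y)}{2\pi i}\int e^{\zeta\Delta}G^z_\zeta(x,y)\,d\zeta ,$$
with the integral taken along this contour. The resolvent identity gives $\partial_z^kG^z_\zeta=k!\,(-\zeta)^kG^z_\zeta(\psi m\,G^z_\zeta)^k$. Also $|e^{\zeta\Delta}|=e^{1000(1-r/\sqrt2)}$, and $1000/\sqrt2>4\cdot110$. So (A.3) yields
$$\int_J|\partial_z^kp_z(y)|\,dy\le C,\qquad k\le3,\ |z|\le1/2.$$
If $a=0$, the atom at $0$ has mass $1-x/c-\int(1-y/c)p_z(y)\,dy$, so its derivatives obey the same bounds.

We now use Glaeser's argument. Let $f\ge0$ be $C^3$ on $[-1/2,1/2]$. For $|z|\le1/4$ and $0<s\le1/4$, Taylor's formula gives $|f'(z)|\le f(z)/s+s\sup|f''|/2$. Optimizing over $s$ gives $f'(z)^2\le Cf(z)(\sup f+\sup|f''|)$. Therefore
$$\big|\sqrt{f(\varepsilon)}-\sqrt{f(0)}\big|^2\le C\varepsilon^2\sum_{k=0}^3\int_{-1/2}^{1/2}|f^{(k)}(z)|\,dz .$$
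Apply this to $z\mapsto p_z(y)$ and integrate in $y$, and apply it also to the atom. The third part contributes at most $C\varepsilon^2$.

**Step 3 (An exit part).** Let $E$ be the event that the first exit from $J$ occurs at a given positive endpoint. On $E$, the path crosses six cells on that side. Introduce the speed density that equals $m$ on three of them and $\widetilde m$ elsewhere. By the triangle inequality, it suffices to compare two densities $m^0,m^1$ that agree on three of the six cells and satisfy $|m^k/m-1|\le\varepsilon$.

Realize both processes as time changes of $X$, with clocks $\int_0^t(m^k/m)(X_r)\,dr$. The ratio is set to $1$ at the state $0$. On $E$, the clock $k$ at the exit time reads $S+R_k$, where $S$ is the common duration of the first crossings of the three cells. Let $\omega$ be the path of $X$ after the exit. Given $E$, the variable $S$ is independent of $(R_0,R_1,\omega)$, and its density $\varphi^2$ satisfies (A.2). Put
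$$A_k(s)=R_k+\int_0^s(m^k/m)(\omega_r)\,dr .$$
The exit part for $m^k$ is the measure
$$\mathbb E_x\Big[\mathbf 1_E\int_0^\infty\varphi(\Delta-A_k(s))^2A_k'(s)\,\mathbf 1\{\omega_s\in\cdot\}\,ds\Big].$$
The squared Hellinger distance between the two exit parts is thus at most
$$\mathbb E_x\Big[\mathbf 1_E\,\big\|\varphi(\Delta-A_1)\sqrt{A_1'}-\varphi(\Delta-A_0)\sqrt{A_0'}\big\|_{L^2(0,\infty)}^2\Big].\tag{A.4}$$

We have $3/4\le A_k'\le5/4$, $|A_1'-A_0'|\le2\varepsilon$ and $|A_1-A_0|\le3\varepsilon\min(A_0,A_1)$. With $A_r=(1-r)A_0+rA_1$,
$$\varphi(\Delta-A_1)-\varphi(\Delta-A_0)=-(A_1-A_0)\int_0^1\varphi'(\Delta-A_r)\,dr .$$
The integrand vanishes unless $A_r\le\Delta$, and then $|A_1-A_0|\le3\varepsilon\Delta$. By Minkowski's inequality and a change of variable, the squared norm in (A.4) is at most
$$C\varepsilon^2\big(1+\Delta^2\|\varphi'\|_2^2\big)\,\mathbf 1\{R_0\wedge R_1\le\Delta\}.$$

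Finally, suppose $R_0\wedge R_1\le\Delta$. Then, before the exit, $X$ spends at most $4\Delta/3$ outside the three crossings. Independently of this, the crossings take at most $6\delta$ with probability at least $1/2$. Hence
$$\mathbb P_x(E,\ R_0\wedge R_1\le\Delta)\le2\,\mathbb P_x(E,\ \text{the exit occurs by time }2\Delta).$$
With (A.2), this bounds (A.4) by $C\varepsilon^2\Phi(x)$. ∎

### A.3 Summation along the path

We need an energy bound. For a finite measure $\pi$ on $\mathbb R$ and an interval $I$ of length $L$,
$$\pi(I)^2\le\Big(1+\frac L2\Big)\iint e^{-|s-s'|}\,\pi(ds)\,\pi(ds').\tag{A.5}$$
To prove it, take one half of Lebesgue measure on $I$ and add mass $1/2$ at each endpoint. This measure has total mass $1+L/2$, and its potential for the positive definite kernel $e^{-|s-s'|}$ equals $1$ on $I$. The Cauchy–Schwarz inequality gives (A.5).

**Lemma A.2 (Cells and blocks).** *Let $\delta'=\delta/4$. For every cell $J=(a,c)$,*
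$$\frac{u(c)-u(a)}\delta+\frac c{c-a}\,\frac{\delta^2}{\mathfrak v(J)}\le C\sum_{\delta'\text{-blocks }B\subset(a,c]}\frac{\delta'^2}{v(B)} .$$

*Proof.* Since $u(c)-u(a)\ge\delta$, there are at least $2(u(c)-u(a))/\delta$ blocks in the sum, and each term is at least $1$. This bounds the first term.

Let $\pi$ be the image of the probability measure $\delta^{-1}G_J(y,y)m(y)\,dy$ under $s=\log\frac{y-a}{c-y}$. Direct calculation gives
$$\mathcal E:=\frac{\mathfrak v(J)}{\delta^2}=\iint e^{-|s-s'|}\,d\pi\,d\pi,\qquad \frac y{G_J(y,y)}=\frac c{c-a}\Big[1+e^s+\frac ac(1+e^{-s})\Big].$$
With $I=[\log(a/c),0]$, a half-line if $a=0$, it follows that
$$\frac{u(c)-u(a)}\delta\ge\frac c{c-a}\int e^{\operatorname{dist}(s,I)}\,\pi(ds).\tag{A.6}$$
If $\mathcal E>1/128$, this proves the lemma. Otherwise put $L=1/(64\mathcal E)\ge2$. By (A.5), every interval of length $L$ has $\pi$-mass at most $1/8$.

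Suppose first that $\pi(I)\le1/2$. Then mass at least $1/4$ lies at distance at least $L$ from $I$. The integral in (A.6) is at least $e^L/4\ge1/(256\mathcal E)$, which suffices.

Suppose now that $\pi(I)>1/2$. Then $I$ is longer than $L$, so $a/c\le1/2$ and $c/(c-a)\le2$. The set $\{y:s\in I\}$ has $u$-length at least $\delta/2$, so it contains a $\delta'$-block $B$. On this set, $c-y\ge(c-a)/2$ and $y\ge2ac/(a+c)$, whence $y-a\ge y/4$. Thus $G_J(y,z)\ge(y\wedge z)/8$ on $B\times B$, and $v(B)\le64\,\mathfrak v(J)$. ∎

**Theorem A.3 (Hellinger inequality up to the boundary).** *Under the hypothesis of Lemma A.1, for every starting point and every $j\ge0$,*
$$\mathbb E\sum_{i\ge0}H^2\big(\widetilde P_\Delta(X_{t_i},\cdot),P_\Delta(X_{t_i},\cdot)\big)\mathbf 1\{y_j\le X_{t_i}<y_{j+1}\}\le C\varepsilon^2\sum_B\frac{\delta'^2}{v(B)} .$$
*Here $\delta'=\Delta/4000$, and $B$ runs over the $\delta'$-blocks in $(y_{(j-6)\vee0},y_{j+7}]$.*

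*Proof.* Steps from $0$ contribute nothing. For the others we use Lemma A.1 and sum $\Phi$.

By (1.1), the expected total number of crossings of a cell $(a,c)$ is at most $2c/(c-a)$. Each crossing lies in at most three of the windows $[t_i,t_i+2\Delta]$. The Markov property and Lemma A.2 therefore bound the crossing terms of $\Phi$.

For the constant term, note that a step starting at a positive point of $[y_j,y_{j+1})$ stays in $(y_{(j-1)\vee0},y_{j+2})$, or crosses a neighboring cell, or ends in absorption. The expected number of steps of the first kind is at most the $u$-length of that interval divided by $\Delta$. There is at most one step of the third kind. Lemma A.2 bounds all three counts. ∎

## Appendix B  Supporting Results for the Main Theorems

### B.1 The information functional

*Proof of Lemma 2.1.* (i) The lower bound is clear from (2.1). For the upper bound, apply (A.5) to the image of $\delta^{-1}du$ on $B$ under $s=\log y$. Hence the sum of $\delta^2/v(B)-1$ over the blocks between two fixed positive levels is $O(1)$.

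(ii) Each $\delta'$-block contains a $\delta$-block, and $v$ is monotone under inclusion.

(iii) For the upper bound, apply (i) to every $\delta$-block except the lowest. The lowest one contains the second $(\delta/2)$-block, to which (i) also applies.

In the monotone case $\rho$ is nondecreasing near $0$. For consecutive blocks $B=(a,c]$ and $(c,c']$ in that region, (2.1) gives $v(B)\le2\rho(c)\delta$. Also $\delta=\int_c^{c'}\rho(y)\,dy/y\ge\rho(c)\log(c'/c)$. Thus $\delta^2/v(B)\ge\frac12\log(c'/c)$, and the sum telescopes. ∎

### B.2 Negligible steps and interior steps

**Lemma B.1 (Negligible steps).** *Let $\chi_i\in\{0,1\}$ be $\mathcal F_{t_{i-1}}$-measurable. If $\mathbb E\sum_i\chi_iH_n^2(X_{t_{i-1}})\to0$, then $\sum_i\chi_i\log\ell_i\to0$ in probability.*

*Proof.* The variables $\xi_i=\sqrt{\ell_i}-1$ satisfy
$$\mathbb E[\xi_i\mid\mathcal F_{t_{i-1}}]=-\tfrac12H_n^2(X_{t_{i-1}}),\qquad\mathbb E[\xi_i^2\mid\mathcal F_{t_{i-1}}]\le H_n^2(X_{t_{i-1}}).\tag{B.1}$$
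Hence $\sum\chi_i\xi_i$ and $\sum\chi_i\xi_i^2$ tend to $0$ in probability. Now use $\log\ell_i=2\xi_i+O(\xi_i^2)$. ∎

The bounds in this proof depend only on the expected sum, so the lemma also applies to iterated limits.

Likelihood ratios are stable under approximation in total variation. For densities $p,q,\bar p,\bar q$ and $R>0$, the triangle inequality gives
$$\int_{\{p>0,\ \bar p>0,\ \bar q\le R\bar p\}}\Big|\frac qp-\frac{\bar q}{\bar p}\Big|\,p\le\|q-\bar q\|_1+R\,\|p-\bar p\|_1 .\tag{B.2}$$

**Lemma B.2 (Interior steps).** *Let $\sigma_\theta(x)$ be positive and smooth for $x>0$, and allow a known smooth drift. Fix $0<\eta<M$. Then (3.1) holds when the log-likelihood ratio and $S_n$ are restricted to the steps starting in $(\eta,M]$, and $\Gamma$ is restricted to the times with $X_t\in(\eta,M]$.*

*Proof.* This is the classical computation. Extend the coefficients smoothly from $[\eta/2,2M]$ to $\mathbb R$, with positive volatility $\bar\sigma_\theta$, so that they are those of Brownian motion outside a compact set. A step from $(\eta,M]$ changes with probability $O(e^{-c/\Delta})$. By (B.2) with $R=n^2$, we may use the extended steps and their densities $\bar p_\theta$.

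Let $L_\theta$ be a primitive of $1/\bar\sigma_\theta$. The formula of [9] reads
$$\bar p_\theta(x,y)=\frac{e^{\Xi_\theta(y)-\Xi_\theta(x)}}{\bar\sigma_\theta(y)\sqrt{2\pi\Delta}}\,e^{-\frac{(L_\theta(y)-L_\theta(x))^2}{2\Delta}}\;\mathbb E\,e^{-\Delta\int_0^1V_\theta\left((1-r)L_\theta(x)+rL_\theta(y)+\sqrt\Delta\,\beta_r\right)dr}.$$
Here $\beta$ is a Brownian bridge, and $\Xi_\theta,V_\theta$ are smooth and bounded, with bounded derivatives. So $\log\bar p_\theta$ differs from the logarithm of the normal density with mean $x$ and variance $\Delta\bar\sigma_\theta^2(x)$ by a term whose first three $\theta$-derivatives are $O(\Delta+|y-x|+|y-x|^3/\Delta)$.

The one-step score therefore differs from $\frac12g(X_{t_{i-1}})\{(W_{t_i}-W_{t_{i-1}})^2/\Delta-1\}$ by a martingale difference of variance $O(\Delta)$. The second derivative has conditional mean $-\frac12gg^\top+O(\sqrt\Delta)$ and bounded variance. The third derivative has bounded moments, uniformly near $\theta_0$. Taylor's formula gives the expansion.

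The summands of $S_n$ are conditionally uncorrelated with the increments of $W$ and of bounded martingales orthogonal to $W$. Their conditional covariances sum to the restricted $\Gamma$ in the limit, and their fourth moments are $O(\Delta^2)$. Stable convergence follows from [15, Theorem IX.7.28]. ∎

### B.3 The block estimator

**Lemma B.3 (Accuracy of the block estimator).** *Assume (A2). Let $\theta\in\Theta$, $\eta\le x_0$ and $\mathcal I=\mathcal I(D;\eta)>0$. Then, for all $R>0$,*
$$\mathbb P_\theta\big(|\check\theta_n(\eta)-\theta|>R\,\mathcal I^{-1/2}\ \big|\ \mathcal F_{\tau_\eta}\big)\le\frac{C\overline\theta^{\,2}}{R^2}+\frac{224\,u(\eta)}{D\,\mathcal I}.$$

*Proof.* All expectations are conditional on $\mathcal F_{\tau_\eta}$. Write $X_{t_i}=Y_{is}$, where $Y$ is the process with parameter $1$ and $s=\theta\Delta\le D/16$. Hitting times below refer to $Y$.

**Step 1 (One step inside each block).** Let $B=(a,c]$, and let $a_1<a_2<a_3$ divide it into four parts of equal $u$-length. Put $w_B=D^2/v(B)$. Restricting (2.1) to one part shows that each of $a/a_1$, $a_2/a_3$ and $a_3/c$ is at most $16/w_B$. Let $E_B$ be the event that

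- $Y$ does not visit $c$ after $\tau_{a_3}$, nor $a_3$ after $\tau_{a_2}$, nor $a_1$ after $\tau_a$; and
- $Y$ spends total time more than $D/8$ in $(a_1,a_2)$.

By (1.1) and Chebyshev's inequality, $\mathbb P(E_B^c)\le(48+64)/w_B=112/w_B$. On $E_B$ we have $\tau_{a_3}\le i_Bs\le\tau_{a_2}+s$ and $\tau_a-\tau_{a_2}>D/8$. So $Y$ stays in $B$ throughout $[i_Bs,\,i_Bs+D/16]$.

**Step 2 (Slope).** Let $q_B$ be the probability of this last event, given the path up to time $i_Bs$. Since
$$P_tF_B(x)=F_B(x)-\int_0^t\mathbb P_x(Y_r\in B)\,dr,$$
the slope of $\Psi$ on $\Theta$ is at least $\Delta\Sigma$, where $\Sigma=\sum_Bw_Bq_B\le\mathcal I$. By Step 1, $\mathbb E(\mathcal I-\Sigma)\le112\,u(\eta)/D$. Hence $\mathbb P(\Sigma<\mathcal I/2)\le224\,u(\eta)/(D\mathcal I)$.

**Step 3 (Variance).** The martingale $F_B(Y_t)+\int_0^t\mathbf 1_B(Y_r)\,dr$ converges to the total time spent in $B$, so its total variance is $v(B)$. The variable $F_B(Y_{(i_B+1)s})-F_B(Y_{i_Bs})+s$ is an increment of this martingale plus the time spent outside $B$ during the step. Its second moment is therefore at most $2v(B)+2s^2\mathbb P(E_B^c)\le3v(B)$.

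The summands of $\Psi(\theta)$ are weighted, conditionally centered versions of these variables. They belong to distinct steps, because the blocks are disjoint. Hence $\mathbb E\Psi(\theta)^2\le3\sum_Bw_B^2v(B)=3D^2\mathcal I$.

Finally, $\Delta\Sigma\,|\check\theta_n(\eta)-\theta|\le2|\Psi(\theta)|$, and Chebyshev's inequality completes the proof. ∎

### B.4 A local limit theorem near the boundary

Let $J=(a,c)$ and $\rho^*=\sup_J\rho$. For $y\le z$ in $J$, we have $y-a-yz/c\le G_J(y,z)\le y$. Integrating these bounds, and using Hardy's inequality for $e_1$, gives
$$0\le u(c)-u(a)-\mathfrak t(J)\le2\rho^*,\qquad0\le v(J)-\mathfrak v(J)\le8\rho^{*2},\qquad e_1\le4\rho^* .\tag{B.3}$$

**Lemma B.4 (Descent to the boundary).** *Assume (A2) and (A4), with $\theta=1$. Let $\Delta\to0$, and start $X$ at $x=x(\Delta)$, where $u(x)/\Delta\to\xi\in[0,\infty)$.*

*(a) We have $\tau_0=u(x)+o_{\mathbb P}(\Delta)$ and $\sup_{t\ge0}|u(X_t)-(u(x)-t)^+|=o_{\mathbb P}(\Delta)$.*

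*(b) If $\xi>1$ and $t/\Delta\to1$, then $\Delta^{-(\alpha+1)/2}(u(x)-u(X_t)-t)$ converges in total variation to a centered normal law with variance*
$$w(\xi)=\frac{2\kappa}{\alpha+1}\big(\xi^{\alpha+1}-(\xi-1)^{\alpha+1}\big).$$

*Proof.* Since $d\log u/d\log x=\rho/u\to0$, both $u$ and $\rho$ are slowly varying at $0$. Karamata's theorem gives
$$\frac1x\int_0^x\rho(z)\,dz\sim\rho(x),\qquad x\int_x^{x_0}\frac{\rho(z)}{z^2}\,dz\sim\rho(x).\tag{B.4}$$
The level $x_0$ is reached with vanishing probability. So, by (1.1) and (B.4), the time spent above $x$ is $O_{\mathbb P}(\Delta^\alpha)$.

(a) The time spent in $(0,x)$ has mean $u(x)$ and variance at most $2u(x)\sup_{(0,x)}\rho=o(\Delta^2)$. This gives the first claim. Apply it after the hitting time of each level in a finite grid $u^{-1}(\xi'\Delta)$, $\xi'<\xi$. That hitting time is then $(\xi-\xi')\Delta+o_{\mathbb P}(\Delta)$. By (3.2) and (1.1), the probability of climbing from one level of the grid to the next tends to $0$. The same holds for reaching a level with $\xi'>\xi$. Refining the grid gives the second claim.

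(b) Let $p_t(x,y)$ be the transition density with respect to $m$. For $y<x$, the last passage time at $y$ has density $t\mapsto p_t(x,y)/y$ [7, 22]. As a function of $u(y)$, the same expression is the density of $u(X_t)$.

Fix $z\in\mathbb R$, define $y$ by $u(y)=u(x)-t-z\Delta^{(\alpha+1)/2}$, and let $J=(y,x)$. The last passage time is $S+R$, where $S$ is the duration of the first crossing of $J$ and $R$ is independent of $S$. By (B.3) and (B.4),
$$\mathbb ES=t+z\Delta^{(\alpha+1)/2}+O(\Delta^\alpha),\qquad\operatorname{Var}S\sim2\int_J\rho\,du\sim w(\xi)\Delta^{\alpha+1},\qquad e_1=O(\Delta^\alpha).$$
Since $\Delta^\alpha=o(\Delta^{(\alpha+1)/2})$, the standardized $S$ is asymptotically normal by Lyapunov's theorem. Its density is log-concave, so it converges uniformly [8].

The remainder $R$ has three parts:

- the time spent above $x$, which is $O_{\mathbb P}(\Delta^\alpha)$;
- the time spent in $J$ outside the first crossing, whose mean is $u(x)-u(y)-\mathfrak t(J)=O(\Delta^\alpha)$;
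- the time spent below $y$ before the last passage, whose mean is $y^{-1}\int_0^y\rho=O(\Delta^\alpha)$ by (1.1).

Thus $R=o_{\mathbb P}(\Delta^{(\alpha+1)/2})$. It follows that $\Delta^{(\alpha+1)/2}p_t(x,y)/y$ tends to the centered normal density with variance $w(\xi)$, evaluated at $z$. Scheffé's lemma finishes the proof. ∎

### B.5 The CEV transition law

**Lemma B.5 (One-step bound for the CEV model).** *In the setting of Theorem 3.5, let $\theta_n=\theta_0+h\sqrt\Delta$ and $x_\Delta=\Delta^{1/(4-4\vartheta)}$. For large $n$ and $0<x\le1/2$,*
$$H_n^2(x)\le C\Delta\log^2(x\vee x_\Delta).$$
*Moreover, for some $b>0$, $\sup_x\mathbb P_x(0<X_\Delta<\Delta^b)=O(\Delta^2)$.*

*Proof.* By a deterministic time change, $e^{-\mu\Delta}X_\Delta$ has the driftless CEV transition law with $\nu^2$ replaced by $\nu^2\Delta^{-1}\int_0^\Delta e^{-2\mu(1-\vartheta)r}dr$. So we may compare two driftless CEV models whose speed densities satisfy
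$$|\log(\widetilde m/m)(y)|\le C\sqrt\Delta\,(1+|\log y|).$$

On any interval $J=(a,c)$ we have $m(c)\le m(y)\le m(c)\{(c-a)/(y-a)\}^{2\vartheta}$. Hence
$$\mathfrak t(J)\le\frac{m(c)(c-a)^2}{2-2\vartheta},\qquad\mathfrak v(J)\ge\frac{m(c)^2(c-a)^4}{90}.$$
The function $\Phi$ of Appendix A is therefore bounded, uniformly in $\Delta$.

If $x\ge x_\Delta$, replace $\widetilde m$ by $m$ outside $[x/2,2x]$. By the exponential martingale inequality, this changes the transition law by $O(e^{-c/\sqrt\Delta})$. Now apply Lemma A.1 with $\varepsilon=C\sqrt\Delta\,|\log x|$.

If $x<x_\Delta$, replace $\widetilde m$ by $m$ outside $[x_*,1]$, where $x_*=\Delta^{b-1}$ and $b$ is large. Lemma A.1 then applies with $\varepsilon=C\sqrt\Delta\,|\log\Delta|$. It remains to bound the effect of the replacement. The level $1$ is reached during the step with exponentially small probability.

From a point of $(0,x_*]$, each of the processes involved reaches $x_*\Delta^{-3}$ with probability at most $\Delta^3$. For large $b$, its expected time in $(0,x_*\Delta^{-3})$ is $O(\Delta^6)$. So it is absorbed within time $\Delta^3$, except with probability $O(\Delta^3)$.

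In a driftless CEV model, $\tau_0$ is a multiple of the reciprocal of a Gamma variable with shape $1/(2-2\vartheta)$. Thus $\log\tau_0$ has a density bounded uniformly in $x$, and locally uniformly in the parameters. This gives $\mathbb P_x(|\tau_0-\Delta|\le\Delta^3)=O(\Delta^2)$. Consequently, under either parameter and uniformly in $x$,
$$\mathbb P_x\big(X\text{ enters }[0,x_*]\text{ by time }\Delta,\ \tau_0>\Delta-\Delta^3\big)=O(\Delta^2).$$

Couple the process for $\widetilde m$ with its modification until they leave $(x_*,1)$. Outside an event of probability $O(\Delta^2)$, at time $\Delta$ they either have not separated or are both absorbed. The replacement therefore costs $O(\Delta^2)$. The last display also proves the final assertion. ∎
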